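# Superdiffusive Drift of Generative Pseudoinverses under Repeated Restoration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the idealized generative pseudoinverse of Floros et al. (2025): exact posterior sampling under a Gaussian likelihood of variance $\sigma^2$, applied to a noiseless $d$-dimensional measurement. One restoration has mean squared consistency error at most $2d\sigma^2$. We show that after $n$ restore-and-degrade cycles the worst error over all priors has order $\sigma^2\,(dn+(d-1)n\log n)$, so the guarantee has no additive extension when $d\ge2$. For $d\ge 2$ and $n\to\infty$, the sharp coefficient of $\sigma^2(d-1)n\log n$ is $1/4$ if $d\log n\ll n$ and $1/2$ if $d\log n\gg n$. The extremal priors are explicit and depend on $n$.

## 1 Introduction

A restoration system receives a measurement $y=\mathcal D(x)\in\mathbb R^d$ and returns an image that should explain it. Floros et al. (2025) build such systems as approximate reflexive generalized inverses of the degradation $\mathcal D$. Their Theorem 1 bounds the mean squared consistency error of an idealized model by $2d\sigma^2$, for every prior.

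With an exact generalized inverse, an image could be degraded and restored any number of times without changing its measurement. This matters because images are often rescaled repeatedly, and Pan et al. (2022) report that invertible rescaling networks deteriorate under such cycles. For the approximate inverse, one would hope that squared errors simply add. This leads to our question:

*How far can a measurement move in $n$ cycles, if every restoration is an exact posterior sample?*

We determine the worst case over priors up to universal constants, for all $n$ and $d$. The additive rate $O(nd\sigma^2)$ holds for $d=1$ and fails by a factor $\log n$ in every higher dimension. We also find the leading constant on both sides of $n\asymp d\log n$. The extremal error is a bias: nearly all measurements move in the same direction, by nearly the same amount.

The closest earlier results concern random walks on graphs of polynomial growth. Such walks escape at rate at most $\sqrt{n\log n}$ (Varopoulos, 1985; Carne, 1985). Barlow & Perkins (1989) attain this rate on a subgraph of $\mathbb Z^2$, and Virág (2002) finds the sharp constant for graph distance from a fixed root. We borrow their mechanism, a weak bias paid for by a polynomial ratio of weights. Our problem differs in two respects:

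- The weights obey no growth condition and the steps are unbounded. The only constraint is that a single measure on $\mathbb R^d$ supplies both the weights and the starting point. This constraint produces the coefficient $d-1$.
- The estimates are uniform in the dimension. This reveals a second extremal construction, which doubles the constant when $d$ is large.

## 2 Generative Pseudoinverses

Let $p$ be the prior and $q$ the law of $\mathcal D(x)$ for $x\sim p$. We adopt the hypotheses of Floros et al. (2025, Theorem 1), namely $p_{\mathcal X}=p$ and $p_{\mathcal Y|\mathcal X}(y|x)=\mathcal N(y;\mathcal D(x),\sigma^2I)$. Repeated restoration is the process
$$
y_0\sim q,\qquad x_{t+1}\sim p_{\mathcal X|\mathcal Y}(\cdot\,|\,y_t),\qquad y_{t+1}=\mathcal D(x_{t+1}).
$$
We rescale so that $\sigma=1$. By Bayes' rule, $(y_t)$ is a Markov chain with kernel
$$
K(u,dv)=\frac{k(u,v)\,q(dv)}{Z(u)},\qquad k(u,v)=e^{-\|u-v\|^2/2},\qquad Z(u)=\int k(u,v)\,q(dv). \tag{1}
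$$
Write $\Delta_t=y_t-y_0$. The known guarantee is $\mathbb E\|\Delta_1\|^2\le2d$.

## 3 Reversible Random Walks

The kernel (1) also underlies diffusion maps (Coifman & Lafon, 2006). It is reversible with respect to $Z\,dq$, whereas our chain starts from $q$.

This mismatch is the source of the drift. A stationary reversible chain in Euclidean space satisfies $\mathbb E\|\Delta_n\|^2\le n\,\mathbb E\|\Delta_1\|^2$ (Ball, 1992). Suppose that fresh $\mathcal N(0,I)$ noise were added before each restoration. Then $y_0$ and $y_1$ would be conditionally i.i.d. given the noisy measurement. The chain would be stationary and reversible, with $\mathbb E\|\Delta_1\|^2\le2d$, and hence
$$
\mathbb E\|\Delta_n\|^2\le 2dn\qquad\text{when noise is added.} \tag{2}
$$
The noisy and noiseless procedures thus share a one-step guarantee. We will see that their long-run behavior differs.

## 4 Proposed Constructions

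**Definition 1 (Worst-case drift).** Let $M(n,d)=\sup_q\mathbb E\|\Delta_n\|^2$ for the chain (1), where $q$ ranges over probability measures on $\mathbb R^d$. For general $\sigma$, the worst-case error is $\sigma^2M(n,d)$.

**Remark 1.** The supremum is unchanged if $q$ must have finite support, or a smooth positive density (Lemma 1). Any surjective linear $\mathcal D$ realizes any $q$: take $x=\mathcal D^+y$ plus an independent Gaussian vector in $\ker\mathcal D$. Our lower bounds therefore apply to linear super-resolution with smooth priors.

For $d\ge2$, put
$$
m=d-1,\qquad \Lambda=\sqrt{mn\log n},
$$
and write $y_t=(a_t,b_t)\in\mathbb R\times\mathbb R^m$.

### 4.1 A Gaussian Horn

The chain is attracted to regions of high density, but it starts in regions of high mass. A narrowing horn separates the two. For $n\ge16$ and a length $L>0$, set
$$
s_0=\frac n{\log n},\qquad s_1=\log n,\qquad \gamma=\frac{\log(s_0/s_1)}L,\qquad s(a)=\max\{s_0e^{-\gamma a},s_1\}.
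$$
Let $q$ be the law of $(a,b)$, where $a$ is exponential with mean $\sqrt n$ and $b\,|\,a\sim\mathcal N(0,(s(a)-1)I_m)$.

**Proposition 1 (Appendix B).** There is a sequence $\varepsilon_n\to0$, independent of $d\ge2$ and $L$, such that the horn satisfies
$$
\mathbb E[a_n-a_0]\ \ge\ \frac{\Lambda^2}{L}\Big(\frac14-\frac12\max_{t\le n}\mathbb P(a_t\ge L)-\varepsilon_n\Big)-\sqrt n .
$$

### 4.2 Refinement of the Horn via Gaps

When $d\log n\gg n$, the drift per step is much larger than one, and it pays to leave gaps. Intuitively, a log-density gain of $G$ spread along a smooth slope buys a step of squared length $G$. The same gain placed across a gap buys almost $2G$.

Fix $\varepsilon\in(0,\frac12)$. Let $R_0>\dots>R_n$ be a geometric sequence and $\ell$ a spacing, with
$$
R_0^2=\frac{mn}{\log^2n},\qquad R_n^2=m\log n,\qquad \ell^2=\Big(\frac12-\varepsilon\Big)\frac{m\log n}n .
$$
Let $q$ choose a level $j\in\{0,\dots,n\}$ with probability proportional to $e^{-j}$. It then sets $a=j\ell$ and draws $b$ uniformly from the sphere of radius $R_j$ in $\mathbb R^m$.

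**Proposition 2 (Appendix C).** If $n\to\infty$ and $(d\log n)/n\to\infty$, this prior satisfies $\mathbb E[a_n-a_0]\ge\big(\sqrt{1/2-\varepsilon}-o(1)\big)\Lambda$.

### 4.3 Limits for Every Prior

Each construction has a matching upper bound. Both bounds use the positive definiteness of $k$.

**Proposition 3 (Appendix D).** For every $q$, all $n,d\ge1$ and $\varepsilon\in(0,1)$,
$$
\mathbb E\exp\Big(\frac{(1-\varepsilon)\|\Delta_n\|^2}{2n}\Big)\le\Big(\frac2\varepsilon\Big)^{d/2}n^{d/4}.
$$

The next bound gains a factor of two when the drift per step is small. It also removes one dimension, because a chain that travels far must cross a slab, including the slices of that slab that carry little mass.

**Proposition 4 (Appendix E).** Let $e$ be a unit vector, $\eta\in(0,1]$, $\lambda\in[n^{-1/2},1]$, $r\ge2\sqrt n$ and $R\ge\sqrt d$. Define
$$
E=\Big\{\max_{t\le n}\langle e,\Delta_t\rangle>r,\ \ \max_{t\le n}\|\Delta_t\|<R\Big\}.
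$$
For every $q$, with a universal constant $C$,
$$
\mathbb P(E)^{1+1/\eta}\le\frac C{\eta^2}\Big(\frac{11R}{\sqrt d}\Big)^{d-1}\exp\Big((1+5\eta)\,n\,(e^{\lambda^2/2}-1)-2\lambda(r-2\sqrt n)\Big).
$$

## 5 Results

**Theorem 1 (Appendix F).** There are universal constants $c,C>0$ such that, for all $n,d\ge1$,
$$
c\,\big(dn+(d-1)n\log n\big)\le M(n,d)\le C\,\big(dn+(d-1)n\log n\big).
$$
Moreover, $M(n,d)\le dn\log(16n)$.

**Theorem 2 (Appendix G).** Let $n\to\infty$, and let $d=d(n)\ge2$ be fixed or vary with $n$. Then
$$
\frac{M(n,d)}{(d-1)\,n\log n}\longrightarrow
\begin{cases}1/4&\text{if }(d\log n)/n\to0,\\[2pt] 1/2&\text{if }(d\log n)/n\to\infty.\end{cases}
$$
In both cases there are priors, depending on $n$ and $d$, for which
$$
\mathbb E\Big\|\frac{\Delta_n}{\sqrt{M(n,d)}}-e_1\Big\|^2\to0,
$$
where $e_1$ is the first coordinate vector.

*Table 1: Worst-case mean squared drift after $n$ cycles, in units of $\sigma^2$, as $n\to\infty$.*

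| Setting | Drift | Extremal prior |
|---|---|---|
| Noise added in each cycle | $\le2dn$ | |
| Noiseless, $d=1$ | $\Theta(n)$ | wide Gaussian (up to a constant) |
| Noiseless, $d\ge2$, $d\log n\ll n$ | $\sim\frac14(d-1)n\log n$ | horn |
| Noiseless, $d\log n\gg n$ | $\sim\frac12(d-1)n\log n$ | horn with gaps |

## 6 Discussion

For $d\ge2$ and $n\ge 2$, keeping the mean squared drift below $\delta$ for every prior requires $\sigma^2=O(\delta/(dn\log n))$, and this order suffices. The worst-case error is asymptotically deterministic, so averaging independent runs does not reduce it. By (2), adding noise before each restoration removes the logarithm.

These statements concern the idealized posterior, as does the guarantee they extend. They are worst-case results, and we make no claim that trained networks or natural images exhibit the extremal drift. We have not determined the leading constant for $d=1$, or in the window $d\log n\asymp n$.

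## A Gaussian Kernel Estimates

In the appendices, $C$ denotes a universal constant that may change from line to line.

**Lemma 1.** If $q_j\to q$ weakly, then the laws of $(y_0,\dots,y_n)$ converge weakly. Hence the expectation of any nonnegative lower semicontinuous function of the path is lower semicontinuous in $q$.

*Proof.* The functions $Z_j$ are $1$-Lipschitz and converge pointwise to $Z>0$, so they converge locally uniformly. The path law has density $\prod_{t<n}k(y_t,y_{t+1})/Z_j(y_t)$ with respect to $q_j^{\otimes(n+1)}$, and this density also converges locally uniformly. Integrals of compactly supported continuous functions therefore converge. The limit is a probability measure, so the convergence is weak. ∎

Finitely supported measures and smooth positive densities are both weakly dense, which justifies Remark 1. Since the event $E$ is open, it also suffices to prove Propositions 3 and 4 for finitely supported $q$.

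Let $\varphi_u(z)=(2/\pi)^{d/4}e^{-\|z-u\|^2}$. These are unit vectors in $L^2(\mathbb R^d)$, with $\langle\varphi_u,\varphi_v\rangle=k(u,v)$. For a real function $f$ on the support of $q$ and for $g\in L^2(\mathbb R^d)$, define
$$
Sf=\int f(u)\varphi_u\,q(du),\qquad \tilde g(u)=\langle g,\varphi_u\rangle,\qquad Q(du,dv)=k(u,v)\,q(du)\,q(dv).
$$

**Lemma 2.** For finitely supported $q$, the following hold.

(a) $\|Sf\|^2=\iint f(u)f(v)\,dQ\le\int f^2Z\,dq$.

(b) $\iint f(u)f(v)e^{\langle\xi,v-u\rangle}dQ\le e^{\|\xi\|^2/2}\|Sf\|^2$ for all $\xi\in\mathbb R^d$.

(c) $\|S(\tilde g/Z)\|^2\le\int\tilde g^2/Z\,dq\le\|g\|^2$.

(d) If $c\in\mathbb R^d$ and $\tau_1,\dots,\tau_d\ge1$, then $\exp\big(-\sum_i(u_i-c_i)^2/(2\tau_i)\big)=\tilde g(u)$ for some $g$ with $\|g\|^2\le\prod_i\sqrt{\tau_i}$.

Part (b) is an analogue of the subgaussian bound of Banaszczyk (1993) for lattices.

*Proof.* For (a), use $2f(u)f(v)\le f(u)^2+f(v)^2$.

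For (b), complete the square:
$$
e^{\langle\xi,v-u\rangle}k(u,v)=e^{\|\xi\|^2/2}\langle\varphi_u,\varphi_{v-\xi}\rangle. \tag{3}
$$
The left side of (b) is thus $e^{\|\xi\|^2/2}$ times the inner product of $Sf$ with one of its translates.

The first inequality in (c) is (a). For the second, put $J=\int\tilde g^2/Z\,dq$ and note that $J=\langle g,S(\tilde g/Z)\rangle\le\|g\|\sqrt J$.

For (d), let $g$ be a Gaussian function centered at $c$ with variances $\tau_i-\frac12$, scaled so that $\tilde g(c)=1$. Gaussian integration gives $\|g\|^2=\prod_i\tau_i/\sqrt{2\tau_i-1}$. ∎

## B Proposition 1

*Proof.* Given $y_t$, the variable $a_{t+1}$ has a density on $[0,\infty)$ of the form
$$
f(a)\propto s(a)^{-m/2}\exp\Big(-\frac{(a-a_t)^2}2-\frac a{\sqrt n}-\frac{\|b_t\|^2}{2s(a)}\Big).
$$
Given also $a_{t+1}$, we have $b_{t+1}\sim\mathcal N(\rho b_t,\rho I_m)$ with $\rho=1-1/s(a_{t+1})$.

Put $U_t=\|b_t\|^2/s(a_{t+1})$. Since $1-\rho^2\ge(2-1/s_1)/s(a_{t+1})$,
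$$
\mathbb E\|b_{t+1}\|^2\le\mathbb E\|b_t\|^2+m-(2-1/s_1)\,\mathbb EU_t .
$$
Summing over $t$ and using $\mathbb E\|b_0\|^2\le ms_0$ gives
$$
\sum_{t<n}\mathbb EU_t\le mn\,\frac{1+1/\log n}{2-1/\log n}. \tag{4}
$$

The density $f$ is absolutely continuous, and for $a\ne L$,
$$
(\log f)'(a)=-(a-a_t)-\frac1{\sqrt n}+\frac\gamma2\Big(m-\frac{\|b_t\|^2}{s(a)}\Big)\mathbf 1_{\{a<L\}}.
$$
Each $a_t$ is integrable by Proposition 3. Because $\int_0^\infty f'=-f(0)\le0$, we obtain
$$
\mathbb E[a_{t+1}-a_t]\ge-\frac1{\sqrt n}+\frac\gamma2\big(m\,\mathbb P(a_{t+1}<L)-\mathbb EU_t\big).
$$
Summing and applying (4),
$$
\mathbb E[a_n-a_0]\ge\frac{\gamma mn}2\Big(1-\max_{t\le n}\mathbb P(a_t\ge L)-\frac{1+1/\log n}{2-1/\log n}\Big)-\sqrt n .
$$
Finally, $\gamma mn=\big(1-\frac{2\log\log n}{\log n}\big)\Lambda^2/L$. ∎

## C Proposition 2

*Proof.* Put $\alpha=(m\log n)/n$, so that $\alpha\to\infty$ and $m\to\infty$. Write $R_j=R_0e^{-\beta j}$, where
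$$
\beta=\frac{\log(n/\log^3n)}{2n},\qquad m\beta=\Big(\frac12-o(1)\Big)\alpha .
$$

Let $X$ be one minus the first coordinate of a uniform unit vector in $\mathbb R^m$, and let $G(z)=\mathbb Ee^{-zX}$. By rotational symmetry, the level $J_t=a_t/\ell$ is itself a Markov chain. It moves from $j$ to $i$ with probability proportional to
$$
W_j(i)=\exp\Big(-i-\frac{\ell^2(i-j)^2}2-\frac{(R_i-R_j)^2}2\Big)\,G(R_iR_j).
$$

The density of $X$ on $[0,2]$ is proportional to $(x(2-x))^{(m-3)/2}$. Let $\mathbb E_z$ denote expectation under this law reweighted by $e^{-zx}$. Integrating the derivative of $e^{-zx}(x(2-x))^{(m-1)/2}$ over $[0,2]$ gives
$$
(m-1)(1-\mathbb E_zX)=z\,\mathbb E_z[X(2-X)]\le2z\,\mathbb E_zX .
$$
Hence, for $z\ge m\log n$,
$$
-z(\log G)'(z)=z\,\mathbb E_zX\ge\frac{m-1}{2+1/\log n}.
$$
All products $R_iR_j$ lie in this range. Therefore, uniformly in $i<n$ and $j\le n$,
$$
\log\frac{G(R_{i+1}R_j)}{G(R_iR_j)}\ge\Big(\frac14-o(1)\Big)\alpha .
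$$

If $i<j$, replacing $i$ by $i+1$ decreases both quadratic penalties in $W_j$. If $i=j<n$, it increases their sum by at most
$$
\frac{\ell^2+\beta^2R_0^2}2=\Big(\frac14-\frac\varepsilon2+o(1)\Big)\alpha .
$$
Put $j^+=\min\{j+1,n\}$ and $\theta=e^{-\varepsilon\alpha/4}$. For large $n$, it follows that $W_j(i)\le\theta\,W_j(i+1)$ whenever $i<j^+$. Consequently,
$$
\mathbb E\,(J_t^+-J_{t+1})_+\le\sum_{i\ge1}i\theta^i=o(1).
$$

For $t<n$ we have $(t+1-J_{t+1})_+\le(t-J_t)_++(J_t^+-J_{t+1})_+$. Summing gives $\mathbb E[n-J_n]=o(n)$. Also $\mathbb EJ_0\le1$. Thus $\mathbb E[a_n-a_0]\ge(1-o(1))\,n\ell$, and $n\ell=\sqrt{1/2-\varepsilon}\,\Lambda$. ∎

## D Proposition 3

*Proof.* We use exponential weights, following Davies (1987). Let $q$ be finitely supported, and fix $\xi\in\mathbb R^d$ and $g\in L^2$. Define $f_t$ on the support of $q$ by
$$
\mathbb E\big[\tilde g(y_0)\,e^{\langle\xi,\Delta_t\rangle}\,\mathbf 1_{\{y_t=v\}}\big]=f_t(v)\,q(\{v\}).
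$$
Then $f_0=\tilde g$, and (1) and (3) give
$$
f_{t+1}(v)=e^{\|\xi\|^2/2}\,\langle S(f_t/Z),\varphi_{v-\xi}\rangle .
$$
Translation preserves the $L^2$ norm. By Lemma 2(c) and induction, $f_t=\tilde g_t$ for some $g_t$ with $\|g_t\|\le e^{t\|\xi\|^2/2}\|g\|$. In particular,
$$
f_n(v)\le e^{n\|\xi\|^2/2}\|g\| .
$$

This bound is pointwise, so $g$ may be chosen separately for each $v$. Fix $z\in\mathbb R^d$, and take $\xi=z/n$ and $\tilde g(u)=e^{-\|v-u-z\|^2/(2n)}$. Lemma 2(d) gives $\|g\|\le n^{d/4}$. Summing over $v$ and completing the square,
$$
\mathbb E\exp\Big(\frac{\|\Delta_n\|^2}{2n}-\frac{\|\Delta_n-z\|^2}n\Big)\le n^{d/4}.
$$
Now average over $z\sim\mathcal N\big(0,n(\frac1\varepsilon-\frac12)I\big)$, using
$$
\mathbb E_z\,e^{-\|\Delta-z\|^2/n}=(\varepsilon/2)^{d/2}e^{-\varepsilon\|\Delta\|^2/(2n)}. \qquad ∎
$$

## E Proposition 4

We need an inequality of the type used in $L^p$ heat kernel estimates (Carlen et al., 1987). The geometric mean on its right side is what allows Lemma 2(b) to be applied.

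**Lemma 3.** For $\kappa\ge2$ and $h_1,h_2,\phi_1,\phi_2\ge0$,
$$
-(h_1^{\kappa-1}\phi_1^2-h_2^{\kappa-1}\phi_2^2)(h_1-h_2)\le\frac{(h_1h_2)^{\kappa/2}(\phi_1-\phi_2)^2}{\kappa-1}.
$$

*Proof.* By continuity and symmetry, assume that all four numbers are positive and $h_1\ge h_2$. Put $x=\frac{\kappa-1}2\log(h_1/h_2)\ge0$ and $z=\log(\phi_2/\phi_1)$. The left side equals
$$
4(h_1h_2)^{\kappa/2}\phi_1\phi_2\,\sinh(z-x)\,\sinh\frac x{\kappa-1}.
$$
This is nonpositive if $z<x$. Otherwise, use $\sinh\frac x{\kappa-1}\le\frac{\sinh x}{\kappa-1}$ and $\sinh(z-x)\sinh x\le\sinh^2\frac z2$. The claim follows from $4\phi_1\phi_2\sinh^2\frac z2=(\phi_1-\phi_2)^2$. ∎

*Proof of Proposition 4.* Let $q$ be finitely supported. Rotate so that $e=e_1$, and write $u=(u_1,u')$. Put $w=\sqrt n$ and $\kappa=1+1/\eta$, and define $\mu>0$ by
$$
e^\mu-1=\frac{1+2\eta}{\kappa-1}\,(e^{\lambda^2/2}-1).
$$
Since $\kappa/(\kappa-1)=1+\eta$, we have $\kappa\mu\le(1+5\eta)(e^{\lambda^2/2}-1)$.

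**Step 1: localization.** For $c\in\mathbb R^d$, define a starting set, a tube and a threshold:
$$
V_c=\{u:\ 0\le u_1-c_1\le w,\ \|u'-c'\|\le R\},\qquad T_c=\{u:\|u'-c'\|\le2R\},\qquad z_*=c_1+r .
$$
For $d=1$ the transverse conditions are void. Let $\tau$ be the first time that the chain is outside $T_c$ or has first coordinate at least $z_*$. Set
$$
h(u)=\mathbb E_u\big[e^{-\mu\tau}\,\mathbf 1\{\tau<\infty,\ y_\tau\in T_c\}\big],
$$
where the subscript denotes the starting point. Then $0\le h\le\mathbf 1_{T_c}$, and $Kh=e^\mu h$ on $T_c\cap\{u_1<z_*\}$. For a start in $V_c$, the event $E$ forces $\tau\le n$ and $y_\tau\in T_c$. Hence
$$
\mathbb P_u(E)\le e^{\mu n}h(u)\qquad(u\in V_c). \tag{5}
$$

**Step 2: a cutoff that varies only on light slices.** Define
$$
\nu(z)=\int_{T_c}e^{-(z-u_1)^2/4}q(du),\qquad N_c=\int_{z_*-w}^{z_*}\nu(z)\,dz .
$$
By Markov's inequality, the set $\Gamma=\{z\in[z_*-w,z_*]:\nu(z)\le2N_c/w\}$ has length $|\Gamma|\ge w/2$. Put $\chi(z)=|\Gamma\cap[z,\infty)|/|\Gamma|$. This function is nonincreasing, equals $1$ for $z\le z_*-w$, and vanishes for $z\ge z_*$.

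For a pair $u,v$, write $\delta=|u_1-v_1|$ and $\chi_u=\chi(u_1)$, and let $[u_1,v_1]$ be the interval between the first coordinates. Then $(\chi_u-\chi_v)^2\le\delta\,|\Gamma\cap[u_1,v_1]|/|\Gamma|^2$. For $z\in[u_1,v_1]$,
$$
\delta\,e^{2\delta-\delta^2/2}\le Ce^{-\delta^2/4}\le Ce^{-(z-u_1)^2/4}e^{-(z-v_1)^2/4}.
$$
Therefore
$$
\mathcal E:=\iint_{T_c\times T_c}e^{2\delta-\delta^2/2}(\chi_u-\chi_v)^2\,q(du)\,q(dv)\le\frac C{|\Gamma|^2}\int_\Gamma\nu^2\le\frac{CN_c^2}{w^3}. \tag{6}
$$

**Step 3: a weighted energy estimate.** Put
$$
W_u=e^{\lambda(z_*-u_1)},\qquad \phi_u=\chi_uW_u,\qquad I=\int h^\kappa\phi^2Z\,dq .
$$
The function $h^{\kappa-1}\phi^2$ vanishes outside $T_c\cap\{u_1<z_*\}$. The symmetry of $Q$ and Lemma 3 give
$$
\begin{aligned}
(e^\mu-1)I&=\int h^{\kappa-1}\phi^2\,(Kh-h)\,Z\,dq\\
&=-\frac12\iint(h_u^{\kappa-1}\phi_u^2-h_v^{\kappa-1}\phi_v^2)(h_u-h_v)\,dQ\\
&\le\frac1{2(\kappa-1)}\iint(h_uh_v)^{\kappa/2}(\phi_u-\phi_v)^2\,dQ .
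\end{aligned} \tag{7}
$$

For $u_1\le v_1$, write $\phi_u-\phi_v=\chi_v(W_u-W_v)+W_u(\chi_u-\chi_v)$. Here $\chi_v^2\le\chi_u\chi_v$. Moreover, $\chi_u\ne\chi_v$ implies $v_1>z_*-w$, and then $W_u\le e^{\lambda(w+\delta)}$. Thus, for all $u,v$,
$$
(\phi_u-\phi_v)^2\le2(1+\eta)\,\phi_u\phi_v\,(\cosh\lambda\delta-1)+\frac2\eta\,e^{2\lambda(w+\delta)}(\chi_u-\chi_v)^2 .
$$

For the first term, apply Lemma 2(a,b) to $f=h^{\kappa/2}\phi$ with $\xi=\pm\lambda e_1$:
$$
\iint f(u)f(v)(\cosh\lambda\delta-1)\,dQ\le(e^{\lambda^2/2}-1)\|Sf\|^2\le(e^{\lambda^2/2}-1)\,I .
$$
For the second term, use $h\le\mathbf 1_{T_c}$, $\lambda\le1$ and $k(u,v)\le e^{-\delta^2/2}$. Substituting into (7) and recalling the definition of $\mu$, we obtain
$$
\eta\,(e^{\lambda^2/2}-1)\,I\le\eta^{-1}e^{2\lambda w}\,\mathcal E .
$$
Now $e^{\lambda^2/2}-1\ge1/(2w^2)$. Also $\phi\ge e^{\lambda(r-w)}$ on $V_c$, because $r\ge2w$. Together with (6), this gives
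$$
\int_{V_c}h^\kappa Z\,dq\le\frac C{\eta^2}\,e^{-2\lambda(r-2w)}\,\frac{N_c^2}w. \tag{8}
$$

**Step 4: return to the starting law.** Apply Lemma 2(c,d) with $\tau_1=n$ and $\tau_i=R^2/d$ for $i\ge2$. Then $\tilde g^2\ge e^{-1-d}$ on $V_c$, so
$$
\int_{V_c}\frac{dq}Z\le e^{d+1}\,w\,\Big(\frac R{\sqrt d}\Big)^{d-1}. \tag{9}
$$
Combine (5), (8) and (9) by Cauchy–Schwarz. The factors of $w$ cancel, leaving
$$
\int_{V_c}\mathbb P_u(E)^{\kappa/2}q(du)\le\sqrt B\,N_c,\qquad B=\frac C{\eta^2}\Big(\frac{eR}{\sqrt d}\Big)^{d-1}e^{\kappa\mu n-2\lambda(r-2w)} .
$$

Integrate this over $c\in\mathbb R^d$. If $|V|$ is the common volume of the sets $V_c$, then $\int\mathbf 1_{V_c}(u)\,dc=|V|$ and $\int N_c\,dc=2\sqrt\pi\,2^{d-1}|V|$. Since $\kappa\ge2$, Jensen's inequality gives
$$
\mathbb P(E)^\kappa\le\Big(\int\mathbb P_u(E)^{\kappa/2}q(du)\Big)^2\le4\pi\,4^{d-1}B .
$$
The claim follows from $4e<11$ and the bound on $\kappa\mu$. ∎

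## F Theorem 1

*Proof.* **Upper bounds.** Proposition 3 and Jensen's inequality give
$$
M(n,d)\le\frac{dn}{1-\varepsilon}\Big(\frac12\log n+\log\frac2\varepsilon\Big). \tag{10}
$$
At $\varepsilon=\frac12$ the right side is $dn\log(16n)$, which suffices for $d\ge2$.

For $d=1$, apply Proposition 4 with $\eta=1$ and $\lambda=n^{-1/2}$, and let $R\to\infty$. This gives $\mathbb P(|\Delta_n|>r)\le Ce^{-r/\sqrt n}$ for $r\ge2\sqrt n$. Hence $M(n,1)\le Cn$.

**A maximal bound.** Take $\varepsilon=\frac12$ in Proposition 3 and use a union bound over $t\le n$. For $d\ge2$ and $n\ge16$,
$$
\mathbb P\Big(\max_{t\le n}\|\Delta_t\|\ge r\Big)\le n(16n)^{d/4}e^{-r^2/(4n)}\le n^{2m}e^{-r^2/(4n)} . \tag{11}
$$
At $r=4\Lambda$, the right side equals $n^{-2m}$.

**Lower bounds.** For $q=\mathcal N(0,vI)$, the transition law is $\mathcal N(\rho y_t,\rho I)$ with $\rho=v/(1+v)$. The conditional variance given $y_0$ yields $\mathbb E\|\Delta_n\|^2\ge d\sum_{t<n}\rho^{2t+1}$. Letting $v\to\infty$ gives $M(n,d)\ge dn$.

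For $d\ge2$, take the horn with $L=5\Lambda$. By (11), for all $t\le n$,
$$
\mathbb P(a_t\ge L)\le\mathbb P(a_0\ge\Lambda)+n^{-2m}\le e^{-\sqrt{\log n}}+n^{-2}.
$$
Also $\sqrt n\le\Lambda/\sqrt{\log n}$. Proposition 1 therefore gives $M(n,d)\ge(\Lambda/21)^2$ for all $n\ge n_0$, with $n_0$ universal. For $n<n_0$, the bound $M(n,d)\ge dn$ suffices. ∎

## G Theorem 2

*Proof.* Let $D(n,d)=\sup_q\mathbb E\langle e_1,\Delta_n\rangle$, so that $D^2\le M$. In each regime we bound $M$ from above and $D$ from below.

**The case $(d\log n)/n\to\infty$.** Here $d/m\to1$, so (10) gives $\limsup M/\Lambda^2\le\frac12$. Proposition 2 gives $\liminf D^2/\Lambda^2\ge\frac12$.

**The case $(d\log n)/n\to0$: upper bound.** Fix $\eta\in(0,\frac12)$. Apply Proposition 4 with
$$
\lambda=\Lambda/n\to0,\qquad R=4\Lambda,\qquad r=\Big(\frac12+2\eta\Big)\Lambda .
$$
These values are admissible for large $n$. Since $n\lambda^2=\lambda\Lambda=m\log n$, the logarithm of the resulting bound is at most
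$$
\Big(\frac12+\frac{1+5\eta}2-(1+4\eta)+o(1)\Big)m\log n\le-\eta\,m\log n .
$$
Thus, for large $n$, every $q$ and every unit vector $e$,
$$
\mathbb P\Big(\max_{t\le n}\langle e,\Delta_t\rangle>r,\ \max_{t\le n}\|\Delta_t\|<4\Lambda\Big)\le n^{-\eta^2m/2}. \tag{12}
$$

The unit sphere has an $\eta$-net of size at most $(3/\eta)^d\le(3/\eta)^{2m}$. Every $z\in\mathbb R^d$ satisfies $\langle e,z\rangle\ge(1-\eta)\|z\|$ for some $e$ in this net. By (11) and (12), uniformly in $q$,
$$
\mathbb P\Big(\|\Delta_n\|>\frac r{1-\eta}\Big)\le\Big(\frac9{\eta^2}\,n^{-\eta^2/2}\Big)^m+n^{-2m}=o(1).
$$
Integrating (11) gives $\mathbb E(\|\Delta_n\|^2-16\Lambda^2)_+\le4n^{1-2m}$. Therefore
$$
M\le\frac{r^2}{(1-\eta)^2}+o(\Lambda^2).
$$
Letting $\eta\to0$ gives $\limsup M/\Lambda^2\le\frac14$.

**The case $(d\log n)/n\to0$: lower bound.** Take the horn with $L=(\frac12+3\eta)\Lambda$. Bounds (11) and (12) show that the chain rarely reaches its end:
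$$
\max_{t\le n}\mathbb P(a_t\ge L)\le e^{-\eta\Lambda/\sqrt n}+n^{-\eta^2m/2}+n^{-2m}=o(1).
$$
Proposition 1 gives $\liminf D/\Lambda\ge1/(2+12\eta)$. Letting $\eta\to0$ gives $\liminf D^2/\Lambda^2\ge\frac14$.

**Concentration.** In both regimes the bounds match, and $D/\sqrt M\to1$. Choose priors with $\mathbb E\langle e_1,\Delta_n\rangle=(1-o(1))\sqrt M$. For these priors,
$$
\mathbb E\Big\|\frac{\Delta_n}{\sqrt M}-e_1\Big\|^2\le2-\frac{2\,\mathbb E\langle e_1,\Delta_n\rangle}{\sqrt M}\to0. \qquad ∎
$$
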